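# THE OPTIMAL ORDER OF DETERMINISTIC METHODS FOR STRONGLY SEMISMOOTH, STRONGLY SUBREGULAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast an equation in $\mathbb R^n$ can be solved near a strongly subregular zero whose generalized Jacobian may contain singular matrices. For strongly semismooth equations, the best order of convergence per evaluation that a deterministic method can guarantee is exactly $2^{1/n}$. The lower bound holds for gradients of convex functions that are infinitely differentiable away from the minimizer, even if each evaluation returns derivatives of all orders. When such gradients are only assumed semismooth and $n\ge2$, no deterministic method is locally q-superlinearly convergent on all of them. We also give a piecewise polynomial equation in the plane on which the semismooth Newton method converges like $k^{-1/2}$ from an open set of starting points. It disproves a Dennis-Moré type assertion of Dontchev and shows that the hypothesis added in his erratum cannot be dropped.

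**Key Words.** semismooth Newton method, strong metric subregularity, Dennis-Moré theorem, order of convergence, lower complexity bound.

**AMS Subject Classification (2020)** 49J53, 49M15, 65H10, 90C60.

The semismooth Newton method

$$f(x_k)+A_k(x_{k+1}-x_k)=0,\qquad A_k\in\partial f(x_k),\tag{1}$$

is the standard way to compute a zero $\bar x$ of a locally Lipschitz function $f:\mathbb R^n\to\mathbb R^n$. Here $\partial f$ is Clarke's generalized Jacobian. We write $e_k=x_k-\bar x$ and $s_k=x_{k+1}-x_k$. Norms are Euclidean unless otherwise indicated, and $\mathbb B(x,r)$ is an open ball. The function $f$ is *semismooth* at its zero $\bar x$ if it is directionally differentiable there and

$$\sup_{A\in\partial f(x)}\|f(x)-A(x-\bar x)\|=o(\|x-\bar x\|).$$

It is *strongly semismooth* at $\bar x$ if the right side can be replaced by $O(\|x-\bar x\|^2)$.

**Theorem 1** (Qi and Sun [11]). *Let $f$ be semismooth at its zero $\bar x$, and let every matrix in $\partial f(\bar x)$ be nonsingular. Then the method* (1) *converges q-superlinearly from every $x_0$ near $\bar x$. The convergence is quadratic if $f$ is strongly semismooth at $\bar x$.*

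A weaker regularity assumption is *strong subregularity* at $\bar x$: for some $\kappa$ and all $x$ near $\bar x$,

$$\|x-\bar x\|\le\kappa\|f(x)\|.\tag{2}$$

For smooth $f$ this is nonsingularity of $\nabla f(\bar x)$. For the gradient of a convex function it is quadratic growth. Charisopoulos and Davis [3] showed that under such a condition a bundle of at most $n$ linearizations yields one superlinear step. We use the following version of their result, and prove it below for completeness.

**Theorem 2** (after Charisopoulos and Davis [3]). *There is a deterministic method, evaluating $f$ and one element of $\partial f$ at each of its points $x_k$, with the following properties. If $f$ is semismooth and strongly subregular at its zero $\bar x$, then $\min_{i\le k}\|e_i\|^{1/k}\to0$ for every $x_0$ near $\bar x$. If $f$ is also strongly semismooth at $\bar x$, then there is $C$ such that, for every $x_0$ near $\bar x$,*

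$$\min_{i\le k}\|e_i\|\le(C\|e_0\|)^{2^{\lfloor k/n\rfloor}},\qquad k=0,1,\dots\tag{3}$$

Dontchev [6] proves Dennis-Moré theorems under (2) and asks for specific methods that satisfy their conditions. He also asserts [6, Corollary 10] that under semismoothness and (2) every sequence (1) converging to $\bar x$ does so q-superlinearly. Later convergence theorems, such as those in [4], impose a regularity condition on every linearization at $\bar x$.

In this paper we determine what (2) alone permits. The exponent in (3) cannot be improved by any deterministic method. Under semismoothness alone and for $n\ge2$, no deterministic method can guarantee q-superlinear convergence. Both lower bounds hold already for convex minimization. An example at the end of the paper shows that [6, Corollary 10] is false.

The earlier lower bounds known to us are of two kinds. Those of Nemirovski and Yudin [10] and Guzmán and Nemirovski [7] for large-scale convex problems take the dimension at least as large as the number of evaluations. Relatedly, Jang and Ryu [8] show that higher derivatives do not improve the worst-case linear rate for contractions. Bounds of the second kind, due to Brent, Winograd and Wolfe [2] for scalar equations and to Arjevani, Shamir and Shiff [1] for smooth strongly convex functions, show that accuracy $\epsilon$ takes at least a multiple of $\log\log(1/\epsilon)$ evaluations. That multiple does not grow with $n$. Our bound is $n\log_2\log(1/\epsilon)-O(1)$ in each fixed dimension, and Theorem 2 matches its leading term.

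We now describe the problems and the methods. Let $\mathcal C_n(L)$ be the set of differentiable convex functions $\phi$ on $\mathbb R^n$, with minimum value $\phi(\bar x)=0$, such that:

- $\phi$ is of class $C^\infty$ away from $\bar x$;
- $f=\nabla\phi$ has Lipschitz constant $L$ and satisfies (2) with $\kappa=L$ on all of $\mathbb R^n$;
- $f$ is semismooth at $\bar x$.

Let $\mathcal S_n(L)$ consist of those $\phi\in\mathcal C_n(L)$ for which

$$\|f(x)-\nabla f(x)(x-\bar x)\|\le L\|x-\bar x\|^2\quad\text{for all }x\ne\bar x.$$

Their gradients are strongly semismooth everywhere.

Two functions have the same *germ* at $x$ if they agree on some neighborhood of $x$. A *method* is any deterministic rule that produces $x_{k+1}$ from $x_0,\dots,x_k$ and the germs of $\phi$ at these points. We assume no continuity of the rule and no limit on its memory. Every point at which $\phi$ is examined counts as an iterate, including the trial points of a line search. A rule that stops or breaks down is continued by $x_{k+1}=x_k$. Deterministic Newton, quasi-Newton, regularized and bundle methods are all of this form.

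**Theorem 3.** *There are an absolute constant $L$ and, for each $n\ge1$, a constant $c>0$ with the following property. For every method, every $x_0\in\mathbb R^n$ and every $\delta>0$ there is $\phi\in\mathcal S_n(L)$ for which $0<\|e_0\|\le\delta$ and*

$$\|e_k\|\ge(c\|e_0\|)^{2^{\lfloor k/n\rfloor}},\qquad k=0,1,\dots\tag{4}$$

Thus replacing strong convexity by quadratic growth lowers the order that can be guaranteed per evaluation from Newton's $2$ to exactly $2^{1/n}$.

**Theorem 4.** *Let $n\ge2$ and let $L$ be as in Theorem 3. For every method and every countable set $X\subset\mathbb R^n$ there is $\phi\in\mathcal C_n(L)$ such that, for each $x_0\in X$, the iterates neither reach $\bar x$ nor converge to it q-superlinearly. In particular, no method is locally q-superlinearly convergent for every $\phi\in\mathcal C_n(L)$.*

Both proofs use functions whose level sets at scale $2^{-j}$ are close to dilates of a convex body about a center $b_j$. If an iterate lies on a flat facet, it cannot detect a small motion of the center parallel to that facet. After $n-1$ such iterates, one direction of motion is still undetected. The main difficulty is to put a facet at every iterate while preserving convexity, the curvature bound and the earlier facets. Lemma 6 does this.

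Building a function in response to the iterates is the resisting oracle technique of [10]; see [9] for its use against deterministic nonsmooth methods. Smoothing a maximum of linear functions by infimal convolution is used for lower bounds in [7].

By a *gauge* we mean a finite, convex, positively homogeneous function on $\mathbb R^n$. Let $\mathcal G$ be the set of gauges $\gamma$ that are differentiable away from the origin and satisfy

$$\tfrac12\|y\|\le\gamma(y)\le2\|y\|,\qquad\|\nabla\gamma(y)-\nabla\gamma(y')\|\le\frac{4\|y-y'\|}{\|y\|}\qquad(y,y'\ne0).\tag{5}$$

For $\gamma,\gamma'\in\mathcal G$ and $0\le\omega\le1/2$,

$$|\gamma-\gamma'|\le\omega^2\|\cdot\|\quad\Longrightarrow\quad\|\nabla\gamma-\nabla\gamma'\|\le7\omega.\tag{6}$$

Indeed, for $D=\gamma-\gamma'$ and unit vectors $y,h$, (5) gives $\omega|\langle\nabla D(y),h\rangle|\le|D(y+\omega h)|+|D(y)|+4\omega^2\le7\omega^2$.

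Let $\varepsilon\in(0,1/200]$ be an absolute constant, to be fixed in Lemma 5. Consider points $b_j\in\mathbb R^n$ and gauges $\gamma_j\in\mathcal G$, $j\in\mathbb Z$, each of class $C^\infty$ away from the origin. We call this family *admissible* if there are $\bar x\in\mathbb R^n$, $\gamma\in\mathcal G$ and numbers $\omega_j\in[0,\varepsilon]$, with $\omega_j\to0$ as $j\to+\infty$, such that

$$\|b_j-\bar x\|\le\omega_j2^{-j},\qquad|\gamma_j-\gamma|\le\omega_j^2\|\cdot\|.\tag{7}$$

Fix a $C^\infty$ function $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\chi(2^jt)=1$ for $t>0$. To an admissible family we associate the functions $g_j(x)=\gamma_j(x-b_j)$ and

$$G(t,x)=\sum_j\chi(2^jt)g_j(x),\qquad\phi(x)=\sup_{t>0}\big\{tG(t,x)-\tfrac12t^2\big\}.\tag{8}$$

An index $j$ is *active* at $x\ne\bar x$ if $\|x-\bar x\|/10\le2^{-j}\le10\|x-\bar x\|$. In that case $\|x-b_j\|\ge\|x-\bar x\|/2>0$.

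**Lemma 5.** *The absolute constants $\varepsilon$ and $L$ can be chosen so that the following hold.*

*(i) For every admissible family, $\phi\in\mathcal C_n(L)$, with minimizer $\bar x$. If $\omega_j\le2^{-j}$ for all $j$, then $\phi\in\mathcal S_n(L)$.*

*(ii) Suppose that $x$ differs from the minimizers of two admissible families. If their functions $g_j$ have the same germ at $x$ for each $j$ that is active at $x$ in either family, then so do their functions $\phi$.*

**Proof.** The function $\phi$ is a supremum of convex functions, hence convex. Put $e=x-\bar x$, $r=\|e\|$, $g=\gamma(e)$ and $\Theta(t,x)=tG(t,x)-t^2/2$. Gauges in $\mathcal G$ have Lipschitz constant $2$, so $|g_j(x)-g|\le2\omega_j2^{-j}+\omega_j^2r$. Therefore

$$\big|\Theta(t,x)-\tfrac12g^2+\tfrac12(t-g)^2\big|\le\varepsilon t(4t+r).\tag{9}$$

It follows that $0\le\phi(x)=O(r^2)$. All constants implied by $O(\cdot)$ in this proof are absolute.

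Let $r>0$. The right side of (9) is at most $6\varepsilon g^2$ when $t=g$, and at most $48\varepsilon(t-g)^2$ when $|t-g|\ge g/2$. Hence the supremum in (8) is attained, and all maximizers lie in $(g/2,3g/2)\subset(r/4,3r)$. For points near $x$ they therefore lie in $I=[r/5,5r]$, where $G$ involves only the finitely many indices active at $x$. Applying this to both families gives (ii).

Let $a=\nabla\gamma(e)$, and let $\omega$ be the largest $\omega_j$ with $j$ active at $x$. For active $j$, (5)–(7) and the identity $\nabla^2g_j(x)(x-b_j)=0$ give

$$g_j=g+O(\omega r),\quad\nabla g_j=a+O(\omega),\quad\nabla^2g_j=O(1/r),\quad\nabla^2g_j\,e=O(\omega).$$

The same estimates hold for $G(t,\cdot)$ when $t\in I$. Since the derivatives of the partition of unity sum to zero, we also have

$$G_t=O(\omega),\qquad tG_{tt}=O(\omega),\qquad t\nabla_xG_t=O(\omega).$$

Thus, on $I$,

$$\Theta_t=g-t+O(\omega r),\qquad\Theta_{tt}=-1+O(\omega),\qquad\nabla_x\Theta_t=a+O(\omega).$$

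For small $\varepsilon$ the maximizer is unique and equals $g+O(\omega r)$. By the implicit function theorem it is a $C^\infty$ function of $x\ne\bar x$. Evaluating at the maximizer, we get

$$f(x)=t\nabla_xG=ga+O(\omega r),$$

$$\nabla f(x)=t\nabla_x^2G-\frac{\nabla_x\Theta_t(\nabla_x\Theta_t)^T}{\Theta_{tt}}=t\nabla_x^2G+aa^T+O(\omega).$$

So $f$ is continuous and $\nabla f=O(1)$ away from $\bar x$, which gives the Lipschitz bound. Euler's identity $\langle a,e\rangle=g$ yields $\|ga\|\ge r/4$, whence $\|f(x)\|\ge r/5$ for small $\varepsilon$. It also yields

$$f(x)-\nabla f(x)e=O(\omega r).$$

As $x\to\bar x$ we have $\omega\to0$. Hence $f$ has directional derivative $e\mapsto\gamma(e)\nabla\gamma(e)$ at $\bar x$ and is semismooth there. If $\omega_j\le2^{-j}$ for all $j$, then $\omega\le10r$, and $\phi\in\mathcal S_n(L)$. □

We obtain members of $\mathcal G$ as follows. For a gauge $\psi$ with $\|\cdot\|\le\psi\le2\|\cdot\|$, put

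$$\hat\psi(y)=\min_z\big(\psi(z)^2+\|y-z\|^2\big)^{1/2}.$$

This is a gauge, and $\|y\|/\sqrt2\le\hat\psi(y)\le\|y\|$. The function $\hat\psi^2/2$ is a Moreau envelope, so its gradient $\hat\psi\nabla\hat\psi$ has Lipschitz constant $1$. Consequently $\hat\psi(y)\|\nabla\hat\psi(y)-\nabla\hat\psi(y')\|\le2\|y-y'\|$. Thus $\hat\psi$ satisfies (5), with $2\sqrt2$ in place of $4$, however irregular $\psi$ is.

Fix an even $C^\infty$ probability density $\varrho$ on the $n\times n$ matrices, supported in the unit ball of the operator norm. For $0<\sigma\le1/10$ let

$$R_\sigma\hat\psi(y)=\int\hat\psi(y+\sigma Zy)\varrho(Z)\,dZ.$$

This gauge differs from $\hat\psi$ by at most $\sigma\|\cdot\|$. It belongs to $\mathcal G$, because $2\sqrt2\,(1.1)^2/0.9<4$. It is also $C^\infty$ near any $y_0\ne0$: write $y=T(y)y_0$ with $T(y)$ smooth and invertible, and substitute $W=(I+\sigma Z)T(y)$ to move $y$ into the density.

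We say that $\psi$ is *flat for $y\ne0$, with slope $a$ and margin $\mu$,* if

$$\psi=\langle a,\cdot\rangle\quad\text{on }\mathbb B\big((I+aa^T)^{-1}y,\ \mu\|y\|\big).$$

This ball cannot contain the origin, so $\mu\le1$. For $y'\in\mathbb B(y,\mu\|y\|)$, the point $(I+aa^T)^{-1}y'$ lies in the displayed ball and satisfies the optimality condition in the definition of $\hat\psi(y')$. Hence $\hat\psi(y')=\langle a,y'\rangle/\sqrt{1+\|a\|^2}$. Since $\varrho$ is even, it follows that

$$R_\sigma\hat\psi=\frac{\langle a,\cdot\rangle}{\sqrt{1+\|a\|^2}}\quad\text{on }\mathbb B(y,\mu\|y\|/2),\qquad\text{if }\sigma\le\mu/4.\tag{10}$$

**Lemma 6.** *Let $N=160\cdot2^n$. Let $\psi$ be a gauge with $\|\cdot\|\le\psi\le2\|\cdot\|$, let $y\ne0$, and let $0<\mu\le1/N$. Then there is a gauge $\psi^+$ such that:*

*(i) $\psi\le\psi^+\le\psi+N\mu\|\cdot\|$;*

*(ii) $\psi^+$ is flat for $y$ with margin $\mu$;*

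*(iii) whenever $\psi$ is flat for $y'$ with margin $\mu'>N\mu$, the gauge $\psi^+$ is flat for $y'$ with the same slope and margin $\mu'-N\mu$.*

**Proof.** By homogeneity we may assume $\|y\|=\|y'\|=1$. Let $\mathbb E_z$ denote the mean over $\mathbb B(z,2\mu)$. The gradient of $\psi$ exists almost everywhere and has norm at most $2$. Define

$$p(z)=\mathbb E_z\nabla\psi,\qquad h(z)=\mathbb E_z\|\nabla\psi-p(z)\|,\qquad a(z)=p(z)+\tfrac14N\mu\,h(z)\,y.$$

These functions are continuous, with $h\le4$ and $\|a\|\le3$. By Brouwer's theorem, the map $z\mapsto(I+a(z)a(z)^T)^{-1}y$ has a fixed point $z$ in the closed unit ball. Write $p,h,a$ for the values at this point, and note that $\langle y,z\rangle\ge1/(1+\|a\|^2)\ge1/10$. Set

$$\psi^+=\max\{\psi,\langle a,\cdot\rangle\},\qquad D=\psi-\langle p,\cdot\rangle.$$

Every gradient $q$ of the gauge $\psi$ satisfies $\langle q,\cdot\rangle\le\psi$. Hence $D\ge0$, and (i) follows.

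By Euler's identity and the definition of $p$,

$$\mathbb E_zD=\mathbb E_z\langle\nabla\psi(w)-p,w\rangle=\mathbb E_z\langle\nabla\psi(w)-p,w-z\rangle\le2\mu h.$$

Let $w\in\mathbb B(z,\mu)$, so that $\langle y,w\rangle\ge1/20$. By convexity, $D(w)$ is at most the mean of $D$ over $\mathbb B(w,\mu)\subset\mathbb B(z,2\mu)$. Since $D\ge0$,

$$D(w)\le2^{n+1}\mu h\le\tfrac14N\mu h\langle y,w\rangle.$$

This says that $\psi(w)\le\langle a,w\rangle$, which proves (ii).

For (iii), let $a'$ be the slope for $y'$, and let $w\in\mathbb B((I+a'a'^T)^{-1}y',\mu'-N\mu)$. Then $\|w\|\le2$. For each gradient $q$ of $\psi$, the linear function $\langle a'-q,\cdot\rangle$ is nonnegative on $\mathbb B(w,N\mu)$, so

$$\langle a'-q,w\rangle\ge N\mu\|a'-q\|.$$

We average this over the gradients on $\mathbb B(z,2\mu)$. Since $h\le2\,\mathbb E_z\|a'-\nabla\psi\|$, we obtain

$$D(w)\ge\tfrac12N\mu h\ge\tfrac14N\mu h\langle y,w\rangle.$$

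Thus $\psi(w)\ge\langle a,w\rangle$, and $\psi^+(w)=\psi(w)$. □

**Proof of Theorem 3.** Put $\mu_\nu=\frac12\varepsilon^2(4N)^{-\nu}$ and $\psi_0=\|\cdot\|$. We will obtain each $\psi_\nu$ from $\psi_{\nu-1}$ by Lemma 6, with $\mu=2\mu_\nu$ and a vector $y_\nu$ chosen below. We have $\sum_{i>\nu}2N\mu_i\le\mu_\nu$. Therefore, whatever vectors are chosen, for all $l\ge\nu$,

$$\psi_\nu\le\psi_l\le\psi_\nu+\mu_\nu\|\cdot\|,\qquad\text{and hence}\qquad|\hat\psi_l-\hat\psi_\nu|\le\mu_\nu\|\cdot\|.\tag{11}$$

In particular Lemma 6 remains applicable, and the $\psi_\nu$ converge to a gauge $\psi_\infty$. Moreover, all $\psi_l$ with $l\ge\nu\ge1$ are flat for $y_\nu$, with one and the same slope and with margin $\mu_\nu$.

Choose an integer $M$, depending only on $n$, such that $2^{-M}<\frac18\varepsilon^2(4N)^{-4n^2}$. Choose an integer $J_0\ge M$ with $4^{-J_0}\le\delta$. Throughout, write $k=mn+i$ with $0\le i<n$, and put

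$$\lambda_m=2^{-M(m+1)^2},\qquad J_{m+1}=2J_m+(n+1)M(m+1)^2,\qquad\delta_k=4^{-J_m}\lambda_m^{i+1}.$$

These definitions give

$$J_m\ge M(m+1)^2,\qquad2^{-J_{m+1}}\le\lambda_m\delta_k,\qquad\sum_{l>k}\delta_l\le2\lambda_m\delta_k.\tag{12}$$

Initially all centers $b_j$ equal $x_0$. When the method has produced $x_k$, we perform three operations.

(a) Choose a unit vector $\xi_k$ orthogonal to the slopes $a_l$, $mn\le l<k$, recorded in (b) at earlier steps. There are at most $n-1$ of them. Add $\delta_k\xi_k$ to all centers with $j\ge J_m$. These centers coincide; call their new common value $\bar x^k$. Choose the sign of $\xi_k$ so that $\|x_k-\bar x^k\|\ge\delta_k$. Denote the centers after this move by $b_j^k$.

(b) At most $k+2$ distinct points occur among the $b_j^k$. For each such point $b\ne x_k$, extend the sequence $\{\psi_\nu\}$ by one term, using $y_\nu=x_k-b$. Record as $a_k$ the slope obtained for $b=\bar x^k$. Let $\nu_k$ be the last index used.

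(c) Let $\gamma_j^k=R_{\mu_j/4}\hat\psi_{\min\{j,\nu_k\}}$ for $j\ge0$, and $\gamma_j^k=\gamma_0^k$ for $j<0$. Let $\phi^k$ be the function (8) of the family $(b_j^k,\gamma_j^k)$. Give the method the germ of $\phi^k$ at $x_k$, and let it produce $x_{k+1}$.

Since $\nu_k\le(k+2)^2\le4n^2(m+1)^2$, the choice of $M$ ensures that

$$\nu_k<J_m,\qquad4\lambda_m<\mu_{\nu_k}.\tag{13}$$

For each $j$ the pair $(b_j^k,\gamma_j^k)$ is eventually constant. Call its final value $(b_j,\gamma_j)$, and let $\bar x=\lim\bar x^k$.

All these families are admissible with $\omega_j=\varepsilon\min\{1,2^{-j}\}$. The condition on the gauges follows from (11), with $\gamma=\hat\psi_{\nu_k}$ at step $k$ and $\gamma=\hat\psi_\infty$ for the final family. The center with index $j$ misses only the moves for which $J_m>j$, and by (12) their total length is at most $\varepsilon\min\{1,4^{-j}\}$. By Lemma 5(i), the final family defines a function $\phi\in\mathcal S_n(L)$. By (a) and (12),

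$$\|x_k-\bar x\|\ge\delta_k/2.\tag{14}$$

We claim that $\phi$ and $\phi^k$ have the same germ at $x_k$. Let $j$ be active at $x_k$ in either of the two families. Then $2^{-j}\ge\delta_k/20$, so $j<J_{m+1}$ by (12). We compare $\gamma_j(\cdot-b_j)$ with $\gamma_j^k(\cdot-b_j^k)$ in three cases.

If $j\le\nu_k$, then $\gamma_j=\gamma_j^k$, and $b_j=b_j^k$ by (13).

If $\nu_k<j<J_m$, then again $b_j=b_j^k$. This point differs from $x_k$ because $j$ is active. By (b), both $\psi_{\nu_k}$ and $\psi_j$ are flat for $x_k-b_j$, with the same slope and margin $\mu_{\nu_k}$. By (10), $\gamma_j$ and $\gamma_j^k$ agree near $x_k-b_j$.

If $J_m\le j<J_{m+1}$, then $b_j^k=\bar x^k$. By (b) and (10), both gauges equal the same multiple of $\langle a_k,\cdot\rangle$ on $\mathbb B(x_k-\bar x^k,\mu_{\nu_k}\delta_k/2)$. The displacement

$$b_j-b_j^k=\sum_{k<l<(m+1)n}\delta_l\xi_l$$

is orthogonal to $a_k$. By (12) and (13), its norm is smaller than the radius of this ball. So the two functions agree near $x_k$ in this case too.

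Lemma 5(ii) now proves the claim. By induction, the method applied to $\phi$ generates exactly the points $x_k$.

Finally, $0<\|e_0\|\le2\delta_0\le4^{-J_0}\le\delta$. Since $\sum_{l\ge1}l^22^{-l}=6$, we have $J_m\le2^m(J_0+6(n+1)M)$. With $c=4^{-6(n+1)M}$, (12) and (14) give

$$\|e_k\|\ge2^{-J_{m+1}}\ge(c\,4^{-J_0})^{2^m}\ge(c\|e_0\|)^{2^m}.$$

This is (4). □

For Theorem 4 one facet is enough. A very fast step jumps over a range of scales, and a motion of the minimizer can be hidden in that range.

**Proof of Theorem 4.** By Lemma 6 and (10), there is $\gamma\in\mathcal G$, of class $C^\infty$ away from the origin, which equals a linear function $\langle a,\cdot\rangle$ on a ball $\mathbb B(u,4\beta)$ with $\|u\|=1$ and $0<\beta\le1/4$. Choose a unit vector $v\perp a$, and take $\gamma_j=\gamma$ for all $j$.

Consider the Banach space of sequences $d=(d_i)_{i\ge1}$ in $\mathbb R^n$ tending to zero, with norm $|d|=\sup_i\|d_i\|$. For $|d|<\varepsilon$ put

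$$b_j=\sum_{1\le i\le j}2^{-i}d_i,\qquad\bar x=\sum_{i\ge1}2^{-i}d_i,\qquad\omega_j=\sup_{i>j}\|d_i\|.$$

This is an admissible family, so $d$ defines a function in $\mathcal C_n(L)$. Call $d$ *fast* for $x_0$ if the iterates from $x_0$ reach $\bar x$ or converge to it q-superlinearly. A *cell* about $d$ is a set

$$\{d':\ |d'-d|<\rho,\ d_i'=d_i\text{ for }i\le J\}$$

contained in $\{|d'|<\varepsilon\}$. Every point of a cell has arbitrarily small cells about it whose closures lie in the given cell.

Suppose that a cell $U$ contains a sequence $d$ which is fast for $x_0$. We show that there are an index $k$ and a cell $U'\subset U$ throughout which

$$e_0,\dots,e_{k+1}\ne0,\qquad\|e_{k+1}\|>\tfrac12\beta\|e_k\|.\tag{15}$$

If the iterates for $d$ reach $\bar x$, then $k$ will be the first index at which they do. Otherwise $k$ can be taken arbitrarily large.

Fix $\rho\in(0,1/15]$ such that, for all large $J$, changing $d_J$ by at most $2\rho$ keeps $d$ in $U$. We can find an arbitrarily large $J$, and $k$ as just described, such that the errors for $d$ satisfy

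$$\|e_i\|>20\tau\quad(i<k),\qquad\|e_k\|\le\beta\rho\tau,\qquad\text{where }\tau=2^{-J}.$$

This is clear if $\bar x$ is reached. In the superlinear case, take $k$ large and let $J$ be the largest integer satisfying the second inequality. We may also assume $15\omega_J\le\beta$.

Let $d^\pm$ be obtained by subtracting $\rho(u\pm\beta v)$ from $d_J$. This moves $\bar x$ and the centers with $j\ge J$ by $-\rho\tau(u\pm\beta v)$, to positions $\bar x^\pm$ and $b_j^\pm$. At $x_i$ with $i<k$, only indices $j<J$ are active in any of the three families. By Lemma 5(ii), all three generate the same points $x_0,\dots,x_k$.

We have $\rho\tau/2\le\|x_k-\bar x^\pm\|\le3\rho\tau/2$. So an index $j$ active at $x_k$ for $d^+$ or $d^-$ satisfies $2^{-j}\le15\rho\tau\le\tau$, and then $\|b_j-\bar x\|\le\beta\rho\tau$. It follows that $x_k-b_j^\pm\in\rho\tau\,\mathbb B(u,4\beta)$. Near $x_k$, therefore,

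$$\gamma(x-b_j^\pm)=\langle a,\,x-b_j+\rho\tau u\rangle$$

for both signs. By Lemma 5(ii), $d^+$ and $d^-$ generate the same $x_{k+1}$. Their minimizers are $2\beta\rho\tau$ apart, so for one sign $\|x_{k+1}-\bar x^\pm\|\ge\beta\rho\tau$. For that sign (15) holds. On a cell about this sequence which fixes sufficiently many entries, Lemma 5(ii) shows that $x_0,\dots,x_{k+1}$ do not change, and (15) persists.

Now list the points of $X$ so that each occurs infinitely often. We construct a sequence of cells, each with closure inside the preceding one and with diameters tending to zero. At each stage we apply the argument above if the current cell contains a sequence that is fast for the listed point. Otherwise we just shrink the cell. For a given $x_0$ the indices $k$ can be made strictly increasing, because (15) excludes reaching $\bar x$ before index $k+2$.

By completeness the cells have a common point $d$. For each $x_0\in X$, either some cell contains no fast sequence, or (15) holds at $d$ for infinitely many $k$. In both cases $d$ is not fast for $x_0$. The last assertion follows by taking $X$ dense. □

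Theorem 4 restricts the possible answers to the closing question of [6]. Theorem 5 there concerns a Lipschitz function satisfying (2) and a sequence $x_k\to\bar x$ with $\|f(x_k)+B_ks_k\|\le\eta_k\|f(x_k)\|$ and $\eta_k\to0$. Let $A_k\in\partial f(\bar x)$ satisfy $f(x_{k+1})-f(x_k)-A_ks_k=o(\|s_k\|)$. That theorem says that the convergence is q-superlinear exactly when $(B_k-A_k)s_k=o(\|s_k\|)$. Consequently, for $n\ge2$, no deterministic method of this form is locally convergent and satisfies this Dennis-Moré condition on all of $\mathcal C_n(L)$.

We next supply the proof of the upper bound.

**Proof of Theorem 2.** The method works in cycles. Starting from $y_0$, for $i=0,\dots,n-1$ choose $A_i\in\partial f(y_i)$ and put $p_i=A_i^Tf(y_i)/\|f(y_i)\|$, with $p_i=0$ if $f(y_i)=0$. Let $P_i$ be the orthogonal projector onto the span of $p_0,\dots,p_{i-1}$, and set

$$q_i=(I-P_i)p_i,\qquad y_{i+1}=y_i-\|f(y_i)\|\frac{q_i}{\|q_i\|^2},$$

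with $y_{i+1}=y_i$ if $q_i=0$. Among those of $y_0,\dots,y_n$ that lie within distance $\|f(y_0)\|^{1/2}$ of $y_0$, one with the least residual starts the next cycle. Each cycle takes $n$ new evaluations.

Let $K$ serve both as a Lipschitz constant and as the constant in (2) on a ball about $\bar x$. Put $w_i=y_i-\bar x$ and $r=\|w_0\|>0$. Let $\Delta$ be the supremum of $\|f(x)-A(x-\bar x)\|$ over $\|x-\bar x\|\le2r$ and $A\in\partial f(x)$. Define $C_0=0$ and $C_{i+1}=C_i+2K(1+KC_i)$. Since $\Delta=o(r)$, we may assume $C_n\Delta\le r$.

Suppose that $P_i$ has rank $i<n$ and $\|P_iw_i\|\le C_i\Delta$, as holds for $i=0$. Since $(I-P_i)w_i=(I-P_i)w_0$, we have $\|w_i\|\le2r$. Therefore

$$\big|\langle q_i,w_i\rangle-\|f(y_i)\|\big|\le(1+KC_i)\Delta.\tag{16}$$

If $\|f(y_i)\|\le2(1+KC_i)\Delta$, then $\|w_i\|\le C_n\Delta$. Otherwise (16) gives $\langle q_i,w_i\rangle\ge\|w_i\|/(2K)>0$, so $\|q_i\|\ge1/(2K)$. The left side of (16) then equals $|\langle q_i,w_{i+1}\rangle|$, and $P_iw_{i+1}=P_iw_i$. Hence $P_{i+1}$ has rank $i+1$ and $\|P_{i+1}w_{i+1}\|\le C_{i+1}\Delta$.

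It follows that $\|w_i\|\le C_n\Delta$ for some $i\le n$. For small $r$ this $y_i$ is eligible to start the next cycle, and (2) holds at all eligible points. So the next starting point has error at most $K^2C_n\Delta$. This is $o(r)$, and it is $O(r^2)$ under strong semismoothness. Both assertions follow by iteration. □

We return, finally, to the method (1). It can be very slow even when it is uniquely defined and convergent. For $x=(u,v)\in\mathbb R^2$ let

$$\Phi(x)=\min_z\big\{\|z\|_\infty^2+\|x-z\|^2\big\}=\begin{cases}u^2/2,&|v|\le|u|/2,\\ v^2/2,&|u|\le|v|/2,\\ \frac23(u^2+v^2-|uv|),&\text{otherwise,}\end{cases}$$

$$\Psi(x)=\tfrac14(u^2+v^2)^2+\tfrac12uv(u^2-v^2).$$

**Theorem 7.** *The function $\Phi+\Psi$ is convex near the origin, and $f=\nabla(\Phi+\Psi)$ is strongly semismooth and strongly subregular at $\bar x=0$. For small $\delta>0$ and every $x_0$ in the open set*

$$\Omega=\{(u,v):\ 0<u<\delta,\ -u^3<v<0\},$$

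*the method* (1) *generates a unique sequence. Each $\partial f(x_k)$ consists of a single positive definite matrix, and*

$$\lim_{k\to\infty}\sqrt k\,\|x_k\|=\sqrt{2/13}.$$

**Proof.** The map $\nabla\Phi$ is continuous and piecewise linear. By homogeneity,

$$Ax-f(x)=2\nabla\Psi(x)\quad\text{for all }A\in\partial f(x),\tag{17}$$

which gives strong semismoothness. Also $\langle f(x),x\rangle=2\Phi(x)+4\Psi(x)\ge\frac23\|x\|^2$, which gives (2).

On the cone $|v|<|u|/2$ we have $\nabla f=\operatorname{diag}(1,0)+\nabla^2\Psi$, where $\nabla^2\Psi=O(u^2)$ and $\Psi_{vv}=u^2-3uv+3v^2\ge u^2/4$. So $\nabla f$ is positive definite there for small $u$. Both $\Phi$ and $\Psi$ are invariant under the rotation $Q(u,v)=(v,-u)$, so the same holds on the cone $|u|<|v|/2$. On the remaining pieces $\nabla^2\Phi\succeq\frac23I$. This proves convexity near the origin.

Let $x=(u,-wu^3)\in\Omega$, so that $0<w<1$. By (17), the next iterate $x^+=(u^+,v^+)$ solves $\nabla f(x)x^+=2\nabla\Psi(x)$. After division of the second equation by $u^2$, this system reads

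$$\big(1+O(u^2)\big)u^++\big(\tfrac32u^2+O(u^4)\big)v^+=2u^3+O(u^5),$$

$$\big(\tfrac32+O(u^2)\big)u^++\big(1+3wu^2+O(u^4)\big)v^+=u-2wu^3+O(u^5),$$

uniformly in $w$. Hence $u^+=\frac12u^3+O(u^5)$ and $v^+=u-(\frac34+5w)u^3+O(u^5)$. Writing $Qx^+=(u',-w'u'^3)$, we get

$$u'=u-\big(\tfrac34+5w\big)u^3+O(u^5),\qquad w'=\tfrac12+O(u^2).$$

For small $\delta$ it follows that $Qx^+\in\Omega$ and $u'\le u-u^3/2$. The Newton map commutes with $Q$, so $Q^kx_k=(u_k,-w_ku_k^3)\in\Omega$ for all $k$. Thus $u_k\to0$, $w_k\to1/2$ and $u_{k+1}^{-2}-u_k^{-2}\to13/2$. The stated limit follows. □

Theorem 7 contradicts Corollary 10 of [6] and the converse part of Theorem 8 there. In that proof, formula (31) approximates a given element of $\partial f(\bar x)$ by elements of $\partial f(x_k)$, which upper semicontinuity does not allow.

The example also answers the question raised by the erratum in [6]. Theorem 11(ii) there repairs [5, Theorem 2] by adding the hypothesis $(A_{k+1}-A_k)e_{k+1}=o(\|e_k\|)$. Take $A_k=B_k=\nabla f(x_k)$ in Theorem 7. These matrices are bounded, $f(x_k)-A_ke_k=o(\|e_k\|)$, $(B_k-A_k)s_k=0$, and (2) holds. Yet $\|e_{k+1}\|/\|e_k\|\to1$. So the statement is false without the added hypothesis.

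The proof of Theorem 3 uses both the determinism of the method and infinitely many facets. We do not know the optimal order on $\mathcal S_n(L)$ for randomized methods, or the optimal order on its semialgebraic members.
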